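# Nested Continuation for Sparse Optimization on the Stiefel Manifold with $O(\log^2(1/\epsilon))$ Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse dimension reduction leads to minimizing a smooth function plus a convex nonsmooth one over the Stiefel manifold. Under spectral assumptions, Wang, Wang, Xu and Li bound by $O(\epsilon^{-3})$ the number of iterations that their NEPvADMM needs to reach an $\epsilon$-stationary point. Later splitting methods reach $O(\epsilon^{-2})$ for some regularizers. We show that the dependence on $\epsilon$ can be made polylogarithmic. If the data are globally subanalytic, as they are in all the applications of NEPvADMM, a deterministic method finds an $\epsilon$-stationary point from any start with $O(\log^2(1/\epsilon))$ function, gradient and proximal evaluations. No eigenvalue gap, constraint qualification or nondegeneracy is assumed, and the method uses no formula for the data. If the smooth term is only of class $C^\infty$, the bound is $O(\epsilon^{-\nu})$ for every $\nu>0$. The constants depend on the dimension and are not explicit.

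## 1 Introduction

We study the problem

$$\min_{X\in\mathcal M}\ F(X):=f(X)+r(\Psi X),\qquad \mathcal M=\{X\in\mathbb R^{n\times p}:X^{\rm T}X=I_p\},\tag{1}$$

where $\Psi\in\mathbb R^{m\times n}$, under the following standing assumption.

**Assumption 1.** A number $L\ge\max\{1,\|\Psi\|_2\}$ is known such that:

1. $f$ is differentiable near $\mathcal M$. On $\mathcal M$, both $|f|$ and $\|\nabla f\|$ are at most $L$, and $\nabla f$ is $L$-Lipschitz.
2. $r$ is convex and $L$-Lipschitz, and its values and proximal mapping can be evaluated.

Let $\Pi_X$ be the orthogonal projection onto the tangent space of $\mathcal M$ at $X$. A triple $(X,Z,\Lambda)$ is *$\epsilon$-stationary* if

$$X\in\mathcal M,\qquad \Lambda\in\partial r(Z),\qquad \|\Pi_X(\nabla f(X)+\Psi^{\rm T}\Lambda)\|^2+\|\Psi X-Z\|^2\le\epsilon^2 .\tag{2}$$

Such a triple meets the criterion of Wang, Wang, Xu and Li [1]. For $\epsilon=0$ it is a KKT triple.

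Our main result uses one more assumption. We call a set or function *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ [18].

**Assumption 2.** The functions $f|_{\mathcal M}$ and $r$ are definable.

This holds if $f$ is semialgebraic or real analytic near $\mathcal M$ and $r$ is semialgebraic. Examples of such $r$ are multiples of the entrywise $\ell_1$-norm, the $(2,1)$-norm and the trace norm.

**Motivation and contributions.** The main theorem of [1, Section 5.2] gives an $O(\epsilon^{-3})$ iteration bound for NEPvADMM. It assumes the NEPv Ansatz, a symmetry condition, and a uniform eigenvalue gap and spectral bound. Every application in [1] satisfies Assumption 2, but the analysis there does not use this. We keep the problem, the smoothing and the stationarity criterion, and replace the ADMM loop by a continuation scheme. The results are as follows.

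- Under Assumptions 1 and 2, $O(\log^2(1/\epsilon))$ function, gradient and proximal evaluations suffice (Theorem 2). The exponent $2$ is independent of the dimension and of any Łojasiewicz exponent. The bound is uniform over definable families of instances.
- Under Assumption 1 alone, the same algorithm retains the order $O(\epsilon^{-3})$ without spectral assumptions.
- If $r$ is definable and $f$ is only of class $C^k$, a variant needs $O(\epsilon^{-3np/k}\log^2(1/\epsilon))$ evaluations (Theorem 3).

These results concern the dependence on $\epsilon$ in exact arithmetic. Their constants may grow very quickly with the dimension, so they do not replace dimension-free bounds.

**Organization.** Section 2 discusses earlier work. Section 3 reduces (1) to an unconstrained problem, and Section 4 presents the algorithms. Section 5 contains the complexity analysis. Applications follow in Section 6 and conclusions in Section 7.

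**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and for the operator norm of a derivative. The spectral norm is $\|\cdot\|_2$, and $\operatorname{grad}$ is the Riemannian gradient on $\mathcal M$. For $A\subset\mathbb R^d$ and $\rho>0$, put $A_\rho=\{z:z+[-\rho,\rho]^d\subset A\}$. The space $\mathbb R^0$ is a single point of measure one. Throughout, $0<\epsilon\le1/2$.

## 2 Literature Review

Earlier methods fall into two groups, according to what they assume about the data.

### 2.1 Methods for General Data

The Riemannian ADMM of Li, Ma and Srivastava [2] smooths $r$ and takes $O(\epsilon^{-4})$ iterations. The order $O(\epsilon^{-3})$ is attained by dynamic smoothing [3] and by the ADMM variants in [4, 5]. For $\Psi=I_n$, ManPG [6] takes $O(\epsilon^{-2})$ outer iterations, each of which solves a convex subproblem.

Recently Si, Deng and Huang [7] obtained $O(\epsilon^{-2})$ with a single loop, for $\Psi=I_n$ and under a normal compatibility condition on the pair $(\mathcal M,r)$. On the Stiefel manifold they verify this condition for the $(2,1)$-norm, and for the $\ell_1$-norm when $p=1$.

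A Lipschitz gradient alone does not permit polylogarithmic bounds, even in fixed dimension. Vavasis [8] proved a deterministic $\Omega(\epsilon^{-1/2})$ lower bound for functions on a square.

### 2.2 Methods for Structured Data

For smooth definable or semialgebraic objectives, bounds on trajectory length give $O(\epsilon^{-1})$ complexity for gradient and momentum methods [9, 10]. Yuan [4] derives rates for (1) under a Kurdyka–Łojasiewicz inequality, which are polynomial or faster depending on the setting. Davis, Drusvyatskiy and Jiang [11] obtain nearly linear local convergence under fourth-order growth.

When semialgebraic data are given by explicit formulas, symbolic algorithms already have polylogarithmic dependence on the accuracy [12]. They do not apply to data known only through evaluations, or to general analytic data. We know of no earlier polylogarithmic bound for (1) in the evaluation model that covers degenerate problems.

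Our construction borrows several ideas. Predictor–corrector continuation is classical [13], and the use of a generic parameter to obtain a regular curve goes back to [14]. Curves on which some coordinates are already stationary are followed in [15]. Lemma 5 is a quantitative Sard estimate in the spirit of Yomdin [16], who also studied coverings by logarithmically many analytic charts [17]. Section 5.3 uses regularized high-order models, as in [21].

The step that we add is a descent recursion on the dimension that is entered only a bounded number of times. This keeps the exponent of the logarithm fixed.

## 3 The Splitting Approach

### 3.1 The $Z$-subproblem

As in [1, 2], we smooth $r$ by its Moreau envelope. For $0<\gamma\le1$ let

$$r_\gamma(Y)=\min_Z\Big\{r(Z)+\frac1{2\gamma}\|Z-Y\|^2\Big\},\qquad F_\gamma(X)=f(X)+r_\gamma(\Psi X).$$

To each $X\in\mathcal M$ we attach

$$Z=\operatorname{Prox}_{\gamma r}(\Psi X),\qquad \Lambda=(\Psi X-Z)/\gamma .\tag{3}$$

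The function $r_\gamma$ is $L$-Lipschitz and has a $1/\gamma$-Lipschitz gradient. Moreover [20],

$$\Lambda=\nabla r_\gamma(\Psi X)\in\partial r(Z),\qquad \|\Psi X-Z\|\le\gamma L,\qquad 0\le F-F_\gamma\le\gamma L^2/2 .\tag{4}$$

Hence, for $\gamma=\epsilon/(2L^2)$, the triple $(X,Z,\Lambda)$ satisfies (2) whenever $\|\operatorname{grad}F_\gamma(X)\|\le\epsilon/2$.

### 3.2 The $X$-subproblem

For $U\in\mathbb R^{n\times p}$ let $e(U)=\|U^{\rm T}U-I_p\|^2$. If $e(U)<1$, the point of $\mathcal M$ nearest to $U$ is the polar factor

$$X(U)=UH^{-1},\qquad H=(U^{\rm T}U)^{1/2}.$$

Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. The number $A=2L+2L^2\sqrt p$ bounds the oscillation of $F_\gamma$ on $\mathcal M$. Given $X_0\in\mathcal M$, define the merit function

$$\varphi(U)=\chi(e(U))\big[F_\gamma(X(U))-F_\gamma(X_0)+A\big]+10(A+1)\frac{e(U)}{1+e(U)},\tag{5}$$

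where the first term is zero for $e(U)\ge1/2$.

We call one evaluation of $(\varphi,\nabla\varphi)$ a *sweep*. It requires at most one evaluation each of $f$, $\nabla f$, $r$ and $\operatorname{Prox}_{\gamma r}$, and one $p\times p$ symmetric eigen-decomposition. The latter gives both $X(U)$ and its derivative.

**Lemma 1.** *There is $c_0\ge2^8$, depending only on $n$ and $p$, such that $\varphi\ge0$, $\varphi(X_0)=A\le c_0L^2$, and $\nabla\varphi$ is $c_0L^2/\gamma$-Lipschitz. If $\varphi(U)\le A+1$, then $X=X(U)$ is defined and*

$$F_\gamma(X)-F_\gamma(X_0)\le\varphi(U)-A,\qquad \|\operatorname{grad}F_\gamma(X)\|\le2\|\nabla\varphi(U)\|.\tag{6}$$

*Proof.* The first two derivatives of $X(\cdot)$ are bounded on the compact set $\{e\le3/4\}$. Those of $\chi\circ e$ and $e/(1+e)$ are bounded everywhere. On $\mathcal M$, the gradient $\nabla F_\gamma$ is bounded by $2L^2$ and is $2L^2/\gamma$-Lipschitz. The bracket in (5) lies in $[0,2A]$. The product and chain rules now give the first assertions.

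If $\varphi(U)\le A+1$, then $e(U)\le1/9$. Thus $\chi\circ e=1$ near $U$ and $\|H\|_2\le2$, and the first inequality in (6) follows.

For a tangent vector $\xi$ at $X$, take a curve $X_s$ in $\mathcal M$ through $X$ with velocity $\xi$. The matrix $X_sH$ has polar factor $X_s$, and $e(X_sH)=e(U)$. Therefore $\langle\operatorname{grad}F_\gamma(X),\xi\rangle=\langle\nabla\varphi(U),\xi H\rangle$, which gives the second inequality. ∎

## 4 Continuation-accelerated Splitting

In this section $\varphi$ is any function on $\mathbb R^d$. An input $(\varphi,x,\delta)$ is *admissible* if

$$0<\delta\le2^{-8},\qquad \varphi\ge0,\qquad \varphi(x)\le1/\delta,\qquad \nabla\varphi\text{ is }1/\delta\text{-Lipschitz}.$$

We construct a procedure $\operatorname{Relax}(\varphi,x,\delta)$ whose output $z$ satisfies

$$\varphi(z)\le\varphi(x)+\delta,\qquad \|\nabla\varphi(z)\|\le\delta .\tag{7}$$

Move the origin to $x$, write $z=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and put $\sigma=\delta^4$. For a center $c$ in the unit ball of $\mathbb R^{d-1}$, define

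$$\psi_c(z)=\varphi(z)+\frac\sigma2\big(\|y-c\|^2+t^2\big),\qquad G(z)=y+\frac1\sigma\nabla_y\varphi(z).$$

Then $\nabla_y\psi_c=\sigma(G-c)$. So $G(z)$ is the center for which $z$ is stationary in the variable $y$. Finally, let

$$w(z)=\varphi(z)+\frac\sigma2\big(\|y-G(z)\|^2+t^2\big),\qquad \Theta(z)=(G(z),w(z))\in\mathbb R^d .\tag{8}$$

The procedure follows the curve $\Theta(z)=(c,v)$ as the level $v$ decreases. When it cannot continue, it takes a gradient step in $t$ and restores stationarity in $y$ by calling itself in dimension $d-1$.

A *Newton step* from $z'$ towards a target $u\in\mathbb R^d$ is

$$z''=z'-J^{-1}(\Theta(z')-u),\qquad J\mathbf e_l=\frac{\Theta(z'+h\mathbf e_l)-\Theta(z')}{h},\qquad h=\|\Theta(z')-u\|,$$

where the $\mathbf e_l$ are the coordinate vectors. If $h=0$ or $J$ is singular, we set $z''=z'$. A Newton step costs at most $d+1$ evaluations of $(\varphi,\nabla\varphi)$.

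Given $z$, $c$, a spacing $\eta$ and a degree $N$, put $v=w(z)$ and compute nodes $z_0,\dots,z_N$ in turn. To obtain $z_j$, start from

$$z\quad(j=0),\qquad\qquad \sum_{l=1}^j(-1)^{l+1}\binom jl z_{j-l}\quad(j\ge1),\tag{9}$$

and take $\lceil\log_2(16N/\max\{j,1\})\rceil$ Newton steps towards $(c,v-j\eta)$. Since $N^N/N!\le {\rm e}^N$, all the nodes together take $O(N)$ Newton steps. The *predictor* is the polynomial of degree at most $N$ with $P(j\eta)=z_j$. In terms of forward differences,

$$P(s)=\sum_{j=0}^N\binom{s/\eta}{j}\Delta^jz_0 .\tag{10}$$

In each dimension, fix once and for all a sequence $c_1,c_2,\dots$ that is dense in the unit ball.

**Algorithm 1: $\operatorname{Relax}(\varphi,x,\delta)$.** If $d=0$, return $x$. Otherwise work in coordinates centered at $x$, and perform the following *round* for $i=1,2,\dots$

1. Set $c=c_i$, $\eta=\sigma^i$ and $N=\lceil2\log_2(1/\eta)\rceil$.
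2. Set $t=0$ and $y=\operatorname{Relax}(\psi_c(\cdot,0),0,\sigma\eta)$.
3. Repeat the following at most $N$ times, with $z=(y,t)$ and $v=w(z)$.
   - *Test.* If $\|\nabla\varphi(z)\|\le\delta$, return $z$.
   - *Curve step.* Compute $P$. Find the largest $s\in\{2\sigma,4\sigma,8\sigma,\dots\}$ with $s\le1/\delta$ and
     $$\|\Theta(P(s))-(c,v-s)\|\le\eta .\tag{11}$$
     If there is one, replace $z$ by $P(s)$.
   - *Recursive step, if there is no such $s$.* If this round has already made $i$ recursive steps, end the round. Otherwise replace $t$ by $t-\frac\delta2\partial_t\psi_c(z)$, and then replace $y$ by $\operatorname{Relax}(\psi_c(\cdot,t),y,\sigma\eta)$.

**Algorithm 2: nested continuation for (1).** The inputs are $X_0\in\mathcal M$ and $\epsilon$.

1. Set $\gamma=\epsilon/(2L^2)$ and $\delta=\gamma/(c_0L^2)$, and let $\varphi$ be given by (5).
2. Run two processes, giving them one sweep each in turn. The first is $\operatorname{Relax}(\varphi,X_0,\delta)$. The second is the plain iteration $U\leftarrow U-\delta\nabla\varphi(U)$ from $X_0$, stopped when $\|\nabla\varphi(U)\|\le\epsilon/4$.
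3. When either process stops at a point $U$, return $X=X(U)$ together with $Z,\Lambda$ from (3).

## 5 Convergence and Iteration Complexity

A family of sets or functions is *definable* if it is definable jointly in its variables and in finitely many real parameters. We use the following standard facts [18].

- **(F1)** Definability is preserved by first-order formulas. In particular it is preserved by images, partial minimization and differentiation.
- **(F2)** The sets of a definable family have a uniformly bounded number of connected components. In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, and on each interval the function is $C^1$ and monotone.
- **(F3)** A definable function on $\mathbb R^d$ is $C^2$ outside a closed null set.
- **(F4)** A point can be chosen definably from each nonempty set of a definable family.
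- **(F5)** Let $g,h$ be continuous definable functions on a compact definable set, with $g^{-1}(0)\subset h^{-1}(0)$. Then $|h|\le C|g|^\alpha$ for some $C,\alpha>0$.

We also use the preparation theorem of Lion and Rolin [19]. Let $g(a,v)$ be definable, with $v\in\mathbb R$. Its domain splits into finitely many definable cells. On each cell, either $v$ is determined by $a$, or $v$ ranges over an open interval that does not contain $\theta(a)$ and

$$g(a,v)=B_0(a)|v-\theta(a)|^{\nu_0}\;u\big(B_1(a)|v-\theta(a)|^{\nu_1},\dots,B_q(a)|v-\theta(a)|^{\nu_q}\big).\tag{12}$$

Here $\theta$ and the $B_l$ are definable, and the $\nu_l$ are rational. The argument of $u$ stays in a compact set, near which $u$ is analytic and nonzero.

**Lemma 2.** *For a definable family of sets in $\mathbb R^d$ there is a constant $K$ such that every member $A\subset[-R,R]^d$ satisfies $\operatorname{vol}(A\setminus A_\rho)\le K\rho R^{d-1}$ for all $\rho>0$.*

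*Proof.* For $l=1,\dots,d$ in turn, keep only those points $z$ of the current set for which $z+[-\rho,\rho]\mathbf e_l$ lies in that set. The final set is $A_\rho$. With $\rho$ as an extra parameter, the intermediate sets form definable families. By (F2), each meets every line in a bounded number of intervals. So each stage removes length $O(\rho)$ from each line in direction $\mathbf e_l$. Fubini's theorem completes the proof. ∎

**Lemma 3.** *For a definable family of functions $g_a:\mathbb R\to\mathbb R$ there is a constant $K$ with the following property. Each $g_a$ is analytic outside a nonempty set $\mathcal V_a$ of at most $K$ points, and there*

$$|g_a^{(j)}(v)|\le K\,j!\,\Big(\frac K{\operatorname{dist}(v,\mathcal V_a)}\Big)^j|g_a(v)|\qquad(j\ge0).$$

*Proof.* Let $\mathcal V_a$ contain the centers $\theta(a)$ and the endpoints of the fibers of the cells in (12). Replace $v$ by a complex number $v'$ with $|v'-v|\le\kappa\operatorname{dist}(v,\mathcal V_a)$, where $\kappa\le1/2$. This multiplies each monomial in (12) by $1+O(\kappa)$.

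Each $u$ is bounded away from zero on its compact set. It also has a bounded holomorphic extension to a complex neighborhood of that set. So, for a small $\kappa$ independent of $a$, the function $g_a$ extends holomorphically to this disc and is $O(|g_a(v)|)$ there. Now apply Cauchy's estimates. ∎

### 5.1 Iteration Complexity of Algorithm 1

The first lemma needs no definability.

**Lemma 4.** *Let the input be admissible. Suppose that calls in dimension $d-1$ with admissible input satisfy (7) when they return. Then all recursive calls have admissible input, and every iterate of a round satisfies*

$$\|G(z)-c\|\le\eta,\qquad w(z)\le\varphi(0)+3\sigma\le2/\delta,\qquad \|z\|\le R:=\delta^{-3}.\tag{13}$$

*Every step decreases $w$ by at least $\sigma$, and a curve step decreases it by at least $s/2$. Any returned point satisfies (7).*

*Proof.* Note that $\eta\le\sigma$ and that $\nabla\psi_c$ is $2/\delta$-Lipschitz. Suppose that $\|G(z)-c\|\le\eta$ and $\min\{w(z),\psi_c(z)\}\le3/\delta$. Then one of $\|y-G(z)\|$ and $\|y-c\|$ is at most $\sqrt{6/(\sigma\delta)}$, so

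$$|w(z)-\psi_c(z)|\le\frac{\sigma\eta}2\Big(2\sqrt{6/(\sigma\delta)}+\eta\Big)\le\eta .\tag{14}$$

A recursive call that starts where $\psi_c\le3/\delta$ is admissible. It increases $\psi_c$ by at most $\sigma\eta\le\eta$, and it ends with $\|G-c\|\le\eta$. Since $\psi_c(0)\le\varphi(0)+\sigma/2$, the first iterate satisfies the first two conditions of (13).

These two conditions and (8) give $\|(y-G(z),t)\|\le2\delta^{-5/2}$. Hence $\|z\|\le R$ and

$$\|(\nabla_y\varphi(z),\sigma t)\|\le2\delta^{3/2}\le\delta/8 .$$

By (11), a curve step preserves $\|G-c\|\le\eta$ and decreases $w$ by at least $s-\eta\ge s/2\ge\sigma$.

Before a recursive step we have $\|\nabla\varphi(z)\|>\delta$, and so $|\partial_t\psi_c(z)|\ge3\delta/4$. The step in $t$ therefore decreases $\psi_c$ by at least $\frac\delta4(3\delta/4)^2\ge32\sigma$. Allowing for the recursive call and for two uses of (14), $w$ decreases by at least $32\sigma-3\eta\ge\sigma$.

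Thus (13) persists. Since $\varphi\le w$, a returned point satisfies (7). ∎

By induction on $d$, every output of Algorithm 1 on an admissible input satisfies (7).

For the rest of this subsection, $\varphi$ belongs to a fixed definable family, which we enlarge to include translates. Constants, including those hidden in $O(\cdot)$, depend only on this family. Since $\delta\le2^{-8}$, constant factors can be absorbed into $\delta^{-O(1)}$.

Admissibility gives $\|\nabla\varphi(0)\|\le\sqrt{2\varphi(0)/\delta}\le2/\delta$. So on $[-2R,2R]^d$, both $\|\Theta\|$ and the Lipschitz constant of $\Theta$ are at most $\delta^{-O(1)}$.

The next lemma shows that, for a ball of centers, only boundedly many levels obstruct continuation.

**Lemma 5.** *There is a constant $K\ge1$ such that the following holds for every admissible input, with $b=\delta^{-K}$. The unit ball of $\mathbb R^{d-1}$ contains a ball $\mathcal B$ of radius $1/K$. For each $c\in\mathcal B$ there is a set $\mathcal V\ni0$ of at most $K$ real numbers such that, whenever*

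$$z\in[-R,R]^d,\qquad \|G(z)-c\|\le b^{-5},\qquad v=w(z),\qquad D:=\operatorname{dist}(v,\mathcal V)>\sigma,$$

*the following statements hold.*

*(a) On the ball of radius $1/b$ about $z$, the map $\Theta$ is $C^2$, and $\|\Theta'\|$, $\|\Theta''\|$ and $\|(\Theta')^{-1}\|$ are at most $b$.*

*(b) There is an analytic curve $\zeta:[0,D/2]\to[-R,R]^d$ with $\Theta(\zeta(s))=(c,v-s)$ and*

$$\|\zeta(0)-z\|\le2b\|G(z)-c\|,\qquad \|\zeta^{(j)}(s)\|\le b\,j!\,(K/D)^j\quad(j\ge0).\tag{15}$$

*Proof.* Let $\mathcal Q=[-R,R]^d$, and let $\rho\in(0,1)$ be a free parameter. Let $\mathcal A$ be the set of $z\in\mathcal Q$ near which $\Theta$ is $C^2$ and at which

$$\|\Theta''(z)\|\le1/\rho,\qquad |\det\Theta'(z)|\ge\rho .$$

By (F1), all the sets below form definable families with $\delta$, $\rho$ and $c$ among the parameters. So the constants obtained from (F2) and from Lemmas 2 and 3 do not depend on these parameters.

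*Step 1: the set $\mathcal N=\Theta(\mathcal Q\setminus\mathcal A_\rho)$ is small.* The points where $\Theta$ is not $C^2$ form a null set, by (F3). On $\mathcal Q$, each first partial derivative of $\Theta$ is bounded by $\delta^{-O(1)}$. By (F2), it has $O(1)$ monotone pieces on each axis-parallel line. Hence $\int_{\mathcal Q}\|\Theta''\|\le\delta^{-O(1)}$, and the points with $\|\Theta''\|>1/\rho$ have measure at most $\rho\delta^{-O(1)}$.

Lemma 2 gives the same bound for $\mathcal A\setminus\mathcal A_\rho$. Since $\Theta$ is Lipschitz, the images of these three sets have measure at most $\rho\delta^{-O(1)}$.

At the remaining points of $\mathcal Q\setminus\mathcal A_\rho$ we have $|\det\Theta'|<\rho$. By the area formula, their image has measure at most $\rho(2R)^d$. Therefore $\operatorname{vol}\mathcal N\le\rho\delta^{-O(1)}$.

Put $\mathcal N^+=\mathcal N+[-\rho,\rho]^d$. Apply Lemma 2 to the complement of $\mathcal N$ in a cube of side $\delta^{-O(1)}$ that contains $\mathcal N^+$. This gives $\operatorname{vol}\mathcal N^+\le\rho\delta^{-O(1)}$.

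*Step 2: the ball of centers.* Choose $\rho$ to be a fixed power of $\delta$, so small that $\operatorname{vol}\mathcal N^+$ is at most $\sigma/2$ times the volume of the unit ball of $\mathbb R^{d-1}$. Consider the centers $c$ in that ball whose fiber

$$\mathcal N_c=\{v:(c,v)\in\mathcal N^+\}$$

contains no interval longer than $\sigma$. By Fubini's theorem, they fill at least half of the ball. Their set belongs to a definable family, so by Lemma 2 it contains a ball $\mathcal B$ of constant radius. For $d=1$ this says that the only center has the stated property.

*Step 3: the exceptional levels.* Fix $c\in\mathcal B$. For each $v$, the solutions of $\Theta(z)=(c,v)$ in $\mathcal A$ are isolated. By (F2), there are $O(1)$ of them. List them in lexicographic order as $g_1(v),g_2(v),\dots$, and pad the list with zeros to a fixed length. The functions $g_l$ are definable in all the parameters.

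Let $\mathcal V$ consist of:

- the point $0$;
- the endpoints of the components of $\mathcal N_c$;
- the points at which the number of solutions is not locally constant;
- the points that Lemma 3 provides for the coordinates of the $g_l$.

Then $\mathcal V$ has $O(1)$ elements.

*Step 4: proof of (a) and (b).* Take $K$ so large that $1/b\le\rho$. Since $D>\sigma$, we have $v\notin\mathcal N_c$. Since $\|G(z)-c\|\le\rho$, it follows that $\Theta(z)\notin\mathcal N$, and so $z\in\mathcal A_\rho$. On $\mathcal A$ we have $\|(\Theta')^{-1}\|\le\|\Theta'\|^{d-1}/\rho$. This proves (a) for large $K$.

Consider the map $z'\mapsto z'-\Theta'(z)^{-1}(\Theta(z')-(c,v))$ on the closed ball about $z$ of radius $2b\|G(z)-c\|\le2b^{-4}$. Its Lipschitz constant is at most $2b^{-2}\le1/2$, and it maps the ball into itself. Its fixed point lies in $\mathcal A$ and solves $\Theta=(c,v)$, so it is one of the listed solutions $g_l(v)$.

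Put $\zeta(s)=g_l(v-s)$. For $0\le s\le D/2$ we have $\operatorname{dist}(v-s,\mathcal V)\ge D/2$, so $\zeta(s)$ remains a solution. Lemma 3 gives (15) after $K$ is enlarged. ∎

**Lemma 6.** *There is a constant $i_0$ such that the following holds in every round $i\ge i_0$ with $c_i\in\mathcal B$. Suppose an iterate $z$ is not returned and $D=\operatorname{dist}(w(z),\mathcal V)\ge4K\sigma$. Then a curve step is taken, with $s>D/(4K)$.*

*Proof.* For large $i_0$ we have $\eta=\delta^{4i}\le b^{-5}$. So Lemma 5 applies to $z$, by (13).

*Newton steps.* Let $B=\delta^{-O(1)}$ be large compared with $b^3$. Let $z'$ and $z^*$ lie within $1/B$ of $z$, and take a Newton step from $z'$ towards $\Theta(z^*)$. By Lemma 5(a), $h\le b\|z'-z^*\|$ and $\|J-\Theta'(z')\|=O(bh)$. Hence $\|J^{-1}\|\le2b$ and

$$\|\Theta(z')-\Theta(z^*)-J(z'-z^*)\|=O(b^2\|z'-z^*\|^2).$$

It follows that

$$\|z''-z^*\|\le B\|z'-z^*\|^2 .\tag{16}$$

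If $h=0$, then $z'=z^*$, because $\Theta$ is injective on this ball.

Enlarge $B$ so that it also bounds $2b$, $1/\sigma$ and the Lipschitz constant of $\Theta$ on $[-2R,2R]^d$. Then (15) gives $\|\zeta^{(j)}\|\le B^{j+1}j!$. The number $B$ does not depend on $i$, while $N=O(i\log(1/\delta))$. So we can choose $i_0$, independently of $\delta$, such that

$$B^2N\eta^{1/4}\le1/2\qquad(i\ge i_0).\tag{17}$$

In particular, $N\eta\le\sigma$, and all the points $\zeta(j\eta)$ with $j\le N$ lie within $\eta^{1/2}$ of $z$.

*The nodes.* We claim that

$$\|z_j-\zeta(j\eta)\|\le\eta^{4N}\qquad(0\le j\le N).\tag{18}$$

Let $E_j$ be the distance from the starting point (9) to $\zeta(j\eta)$. Then $E_0\le2b\eta\le\eta^{1/2}$.

Now let $j\ge1$, and assume (18) for the earlier nodes. A $j$th difference of $\zeta$ with spacing $\eta$ has norm at most $\eta^j\sup\|\zeta^{(j)}\|$. Therefore

$$E_j\le\eta^jB^{j+1}j!+2^j\eta^{4N}\le(B^2N\eta)^j+(2\eta^4)^j\le\eta^{j/2}.$$

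In both cases $BE_j\le\eta^{\max\{j,1\}/4}$. By (16), the Newton iterates stay within $2\eta^{1/2}\le1/B$ of $z$, and after $l$ steps the error is at most $(BE_j)^{2^l}$. The algorithm uses $2^l\ge16N/\max\{j,1\}$, which proves (18).

*The predictor.* Since $0\in\mathcal V$, we have $D\le2/\delta$. So some trial value $s$ satisfies $D/(4K)<s\le D/(2K)$. All interpolation abscissae lie in $[0,s]$.

Let $P^*$ interpolate the exact points $\zeta(j\eta)$. The interpolation remainder and (15) give

$$\|P^*(s)-\zeta(s)\|\le b(Ks/D)^{N+1}\le b\,2^{-N}\le b\eta^2 .$$

By (10), (18) and $2s\le1/\eta$,

$$\|P(s)-P^*(s)\|\le\sum_{j=0}^N(2s/\eta)^j\eta^{4N}\le(N+1)\eta^{2N}\le\eta^2 .$$

Thus the left side of (11) is at most $B(b+1)\eta^2\le\eta$. So this $s$ passes the test, and the algorithm takes it or a larger value. ∎

**Theorem 1.** *For every definable family of functions on $\mathbb R^d$ there is a constant $C$ with the following property. On every admissible input from the family, Algorithm 1 returns a point satisfying (7). It uses at most $C\log^2(1/\delta)$ evaluations of $(\varphi,\nabla\varphi)$ and at most $C\log^3(1/\delta)$ further arithmetic operations.*

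*Proof.* We use induction on $d$, the case $d=0$ being trivial. The functions $\psi_c(\cdot,t)$ form a definable family on $\mathbb R^{d-1}$, with $c$, $t$, $\sigma$ and the translation as additional parameters. Evaluating one of them and its gradient takes one evaluation of $(\varphi,\nabla\varphi)$. So the induction hypothesis applies to all recursive calls with a single constant.

Consider a round $i\ge i_0$ with $c_i\in\mathcal B$. By Lemma 4, the levels $w(z)$ of its iterates are at least $\sigma$ apart. Hence at most $K(8K+1)$ iterates have $D<4K\sigma$. By Lemma 6, only these iterates can require a recursive step.

A step from any other iterate decreases $w$ by at least $D/(8K)$. Group these iterates by a nearest point of $\mathcal V$ and by the integer $j$ with $2^j\le D<2^{j+1}$. The levels in one group lie in an interval of length $2^{j+2}$ and are at least $2^j/(8K)$ apart. So each group has at most $32K+1$ members. Since $4K\sigma\le D\le2/\delta$, there are $O(\log(1/\delta))$ groups.

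The round therefore has $O(\log(1/\delta))$ iterates and requires $O(1)$ recursive steps, with constants independent of $i$. It is allowed $N\ge8i\log_2(1/\delta)$ passes and $i$ recursive steps. So there is a constant $i_1\ge i_0$ such that every round $i\ge i_1$ with $c_i\in\mathcal B$ returns a point.

By density and compactness, there is a constant $i_2$ such that every ball of radius $1/K$ in the unit ball contains some $c_i$ with $i_1\le i\le i_2$. Hence at most $i_2$ rounds are run.

In each of them $N=O(\log(1/\delta))$. A pass costs $O(N)$ evaluations and $O(N^2)$ arithmetic operations, and there are at most $N$ passes. Each round also makes at most $i_2+1$ recursive calls, with tolerance $\sigma\eta\ge\delta^{4i_2+4}$. The induction hypothesis bounds their cost, and the theorem follows. ∎

### 5.2 Iteration Complexity of Algorithm 2

**Theorem 2.** *Suppose Assumption 1 holds. From every $X_0\in\mathcal M$, Algorithm 2 returns an $\epsilon$-stationary triple with $F(X)\le F(X_0)+\epsilon$ after $O(\epsilon^{-3})$ sweeps.*

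*If Assumption 2 also holds, the number of sweeps is at most*

$$C\log^2(L/\epsilon),$$

*and at most $C\log^3(L/\epsilon)$ further arithmetic operations are used. The constant $C$ is independent of $X_0$, $L$ and $\epsilon$. One constant serves all instances in a definable family of triples $(f|_{\mathcal M},r,\Psi)$.*

*Proof.* By Lemma 1, the input $(\varphi,X_0,\delta)$ is admissible. A plain step decreases $\varphi$ by at least $\frac\delta2\|\nabla\varphi(U)\|^2$. So the plain iteration stops within $1+32A/(\delta\epsilon^2)=O(\epsilon^{-3})$ sweeps.

Whichever process stops first, its output satisfies $\varphi(U)\le A+\delta$ and $\|\nabla\varphi(U)\|\le\epsilon/4$. By (6) and (4), the returned triple satisfies (2), and

$$F(X)\le F_\gamma(X)+\epsilon/4\le F_\gamma(X_0)+\delta+\epsilon/4\le F(X_0)+\epsilon .$$

The maps $X(\cdot)$, $e$ and $\chi$ are semialgebraic. By (F1), the functions (5) form a definable family as $\gamma$, $A$, $X_0$ and the instance vary. Theorem 1 now applies with $\delta=\epsilon/(2c_0L^4)$. Running two processes changes the count by a factor of at most two. ∎

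**Corollary 1.** *For each instance satisfying Assumptions 1 and 2 there are $C',\alpha>0$ such that the output of Algorithm 2 lies within $C'\epsilon^\alpha$ of an exact KKT triple. Thus, with a suitable tolerance, $O(\log^2(1/\tau))$ sweeps bring the output within distance $\tau$ of such a triple, for $0<\tau\le1/2$.*

*Proof.* The triples with $X\in\mathcal M$, $\Lambda\in\partial r(Z)$ and $\|\Psi X-Z\|\le1$ form a compact definable set. The residual in (2) is continuous and definable on it. Its zero set is the set of KKT triples, which is nonempty because (1) has a minimizer. Apply (F5) to the residual and the distance to this zero set. ∎

**Remark.** Assumption 2 alone does not give NEPvADMM such a rate at the penalty $\beta=1/\epsilon$ prescribed in [1]. Take $n=2$, $p=1$, $\Psi=I_2$, $r=0$, and let $f(X)$ be the first entry of $X$. Start at $X_0=Y_0=(0,1)^{\rm T}$ with $\Lambda_0=0$.

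The updates of [1] then keep $Y_k=X_k$ and $\Lambda_k=0$. An $X$-step that does not increase the augmented Lagrangian satisfies $\frac\beta2\|X_{k+1}-X_k\|^2\le\|X_{k+1}-X_k\|$, so it has length at most $2\epsilon$. Stationarity requires the second entry of $X$ to be at most $\epsilon$. So at least $(1-\epsilon)/(2\epsilon)$ iterations are needed.

### 5.3 Iteration Complexity When $f$ Is Only Smooth

**Theorem 3.** *Suppose Assumption 1 holds, $r$ is definable, and $f$ is of class $C^k$ near $\mathcal M$, where $k\ge2$ and the smoothness bounds of $f$ are known. Then an $\epsilon$-stationary triple can be computed with*

$$O\big(\epsilon^{-3np/k}\log^2(1/\epsilon)\big)$$

*evaluations of $f$, $\nabla f$, $r$ and $\operatorname{Prox}_{\gamma r}$. The number of arithmetic operations obeys the same bound with $\log^3$ in place of $\log^2$. For $f\in C^\infty$, both counts can be made $O(\epsilon^{-\nu})$ for any $\nu>0$.*

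*Proof.* Take $\gamma$ and $\delta$ as in Algorithm 2. Put $\theta=\delta\epsilon^2/128$, which is of order $\epsilon^3$. Let $\ell=\kappa\theta^{1/k}$, where $\kappa>0$ is a small constant.

*Upper models.* Let $Q$ be a point of the grid $\ell\mathbb Z^{n\times p}$ within $\ell\sqrt{np}$ of $\mathcal M$. Let $I_Q$ be the polynomial of total degree less than $k$ that interpolates $f$ at the points $Q+\ell\alpha$, where $\alpha$ ranges over the multi-indices with $|\alpha|<k$.

Let $T_Q$ be the Taylor polynomial of $f$ at $Q$ of degree $k-1$. Then $I_Q-T_Q$ interpolates values of size $O(\ell^k)$. So its coefficient of $(X-Q)^\alpha$ is $O(\ell^{k-|\alpha|})$. Hence the coefficients of $I_Q$ are bounded, and for a constant $A_k$,

$$|f(X)-I_Q(X)|\le A_k(\ell^2+\|X-Q\|^2)^{k/2}\qquad(X\in\mathcal M).$$

Define

$$f_Q(X)=I_Q(X)+A_k(\ell^2+\|X-Q\|^2)^{k/2},\qquad F_Q(X)=f_Q(X)+r_\gamma(\Psi X).$$

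The functions $f_Q$ belong to one semialgebraic family, and they satisfy Assumption 1 with a common constant $L'$. We have $F_\gamma\le F_Q$ on $\mathcal M$. For small $\kappa$, we also have $F_Q(X)\le F_\gamma(X)+\theta$ whenever $\|X-Q\|\le\ell\sqrt{np}$.

*The outer iteration.* At $X\in\mathcal M$, stop if $\|\operatorname{grad}F_\gamma(X)\|\le\epsilon/2$. In that case (3) completes $X$ to an $\epsilon$-stationary triple.

Otherwise, form (5) with $X_0=X$ and take one plain step. By (6), the polar factor $X^+$ of the result satisfies $F_\gamma(X^+)\le F_\gamma(X)-4\theta$.

Round $X^+$ to a grid point $Q$. Run Algorithm 1 from $X^+$ on the merit function (5) formed from $F_Q$, with tolerance $\min\{\theta/2,\gamma/(c_0L'^2)\}$. By Theorem 1 and (6), this costs $O(\log^2(1/\epsilon))$ evaluations and gives $X'\in\mathcal M$ with

$$\|\operatorname{grad}F_Q(X')\|\le\theta,\qquad F_\gamma(X')\le F_Q(X')\le F_Q(X^+)+\theta\le F_\gamma(X)-2\theta .\tag{19}$$

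Continue from $X'$.

*The number of outer iterations.* By (19), the values $F_Q(X')$ from successive outer iterations decrease by at least $2\theta$. Each lies in the corresponding set

$$\mathcal S_Q=\{F_Q(W):W\in\mathcal M,\ \|\operatorname{grad}F_Q(W)\|\le\theta\}.$$

By (F4), choose definably a point $W(v)$ that witnesses each $v\in\mathcal S_Q$. By (F2), $\mathcal S_Q$ splits into $O(1)$ points and intervals, and on each interval all entries of $W$ are $C^1$ and monotone. So $\int_{\mathcal S_Q}\|W'(v)\|\,dv=O(1)$.

Differentiating $F_Q(W(v))=v$ gives $1\le\theta\|W'(v)\|$. Thus $\mathcal S_Q$ has $O(1)$ components of total length $O(\theta)$, and each grid point $Q$ is used $O(1)$ times. There are $O(\ell^{-np})=O(\epsilon^{-3np/k})$ relevant grid points, which proves the bounds. For $f\in C^\infty$, take any $k\ge2$ with $k>3np/\nu$. ∎

## 6 Applications

The first three examples are the models considered in [1]. In each, the instances of a given size form a semialgebraic family. So the constant $C$ in Theorem 2 depends only on the matrix dimensions, and the data enter the bound only through $\log L$.

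**Example 1 (sparse principal component analysis).** Here $f(X)=-\frac12\operatorname{tr}(X^{\rm T}MX)$, $\Psi=I_n$ and $r(Y)=\mu\sum_{ij}|Y_{ij}|$. Theorem 2 covers every symmetric $M$, every $\mu\ge0$ and every $p$. This includes matrices with multiple eigenvalues and problems with nonisolated stationary points.

**Example 2 (dual principal component pursuit).** Here $f=0$, $\Psi$ is the transposed data matrix, and $r$ is the entrywise $\ell_1$-norm. No rank or general position condition on the data is needed.

**Example 3 (unsupervised feature selection).** Here $f(X)=\operatorname{tr}(X^{\rm T}MX)$, $\Psi=I_n$ and $r=\mu\|\cdot\|_{2,1}$. This is a case in which [7] gives $O(\epsilon^{-2})$ iterations. Theorem 2 gives $O(\log^2(1/\epsilon))$ sweeps.

**Example 4 (analytic losses).** Logistic and softmax losses are real analytic but not semialgebraic. Combined with any of the regularizers above, they satisfy Assumptions 1 and 2, so the same bound holds.

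## 7 Conclusion

For definable data, the $O(\epsilon^{-3})$ bound of [1] for problem (1) can be replaced by $O(\log^2(1/\epsilon))$, deterministically and from any starting point. The method follows a curve of partially stationary points with a predictor of logarithmic degree, and only boundedly many levels force it to solve a lower-dimensional problem.

The result is theoretical. We have not estimated the growth of the constants with the dimension. The predictor nodes are computed to $O(\log^2(1/\epsilon))$ digits, and we have neither analyzed rounding errors nor run experiments. Explicit constants for quadratic $f$, and a version that works in moderate precision, remain open.
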